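# On Optimal Lyapunov Functions for Score-based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward kernels of a score-based generative model are known to contract a total variation distance weighted by a quadratic Lyapunov function, with a factor very close to one. We ask for the best factor that any weight can achieve. For dissipative data and small steps, we show that its distance to one is asymptotically equal to the value of a repulsive optimal transport problem. Asymptotically optimal Lyapunov functions are built from the Kantorovich potentials by optimal stopping. For a step of size $h$ this value is $\exp(-(D^2+o(1))/8h)$, where $D$ is an explicit geometric quantity, although the spectral gap is at least of order $h$. We solve the same problem for weights that change at every step, and give non-asymptotic bounds for arbitrary data. A good Lyapunov function can replace the ambient dimension in the exponent by an effective one, but none preserves the geometric discounting of errors when the grid is refined.

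## 1 Introduction

Score-based generative models (SGMs) produce samples by simulating the time reversal of a noising diffusion (Ho et al., 2020; Song et al., 2021). Errors enter at every step of the simulation, and their effect on the output depends on how much the remaining steps forget. The classical tool for quantifying forgetting without convexity is Harris' theorem. In the form given by Hairer and Mattingly (2011), it turns a Lyapunov function $V$ and a local minorization into a one-step contraction of the total variation distance weighted by $1+bV$.

Strasman et al. (2026) brought this tool to SGMs. For data with a dissipative score, they show that each backward kernel contracts the distance weighted by $1+b|x|^2$. They deduce an error bound in which a perturbation made $n$ steps before the end is discounted by $\bar\alpha^n$. Their lower bound on $1-\bar\alpha$ is exponentially small in the inverse step size, and they name other Lyapunov functions and time-dependent metrics as possible remedies. Bounds computed from drift and minorization parameters are known to be conservative (Qin and Hobert, 2021). To our knowledge, however, the best contraction constant itself, taken over all weights and whatever the method of proof, has not been determined, even for a Gaussian kernel.

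**Contributions.** We determine this constant for the backward kernels of SGMs.

- A backward step is reversible with respect to an explicit measure. Some weight is contracted if and only if this measure is finite and the step has a spectral gap (Proposition 3.3). As a consequence, the dissipativity threshold of Strasman et al. cannot be lowered.
- For small steps, the best value of $1-\bar\alpha$ is equivalent to the smallest mean overlap between two transitions whose starting points are coupled antithetically (Theorem 3.5). We construct weights that attain it asymptotically and identify its exact exponential rate.
- With time-dependent weights, the best total discount is equivalent to a sum of such transport costs. For any data and any grid, it is bounded by explicit terms that are exponentially small in the dimension (Theorem 4.1).

Appendix A discusses related work and the origin of the tools we use.

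## 2 Background

### 2.1 Notations

All sets and functions are Borel, and $\mu(f)=\int f\,d\mu$. For a signed measure $\sigma$ and a function $W\ge0$, let $\|\sigma\|_W=\int W\,d|\sigma|$. For a Markov kernel $Q$ on $\mathbb R^d$, write $Q_x=Q(x,\cdot)$ and define the *overlap*
$$\mathrm{ov}(x,y)=(Q_x\wedge Q_y)(\mathbb R^d)=1-\|Q_x-Q_y\|_{\rm TV}.$$
We often use the identity
$$|Q_x-Q_y|=Q_x+Q_y-2\,Q_x\wedge Q_y. \tag{1}$$
The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive constants that do not depend on the step size.

**Score-based generative models.** The forward process is
$$dX_t=-\tfrac\alpha2X_t\,dt+dB_t,\qquad X_0\sim\pi_{\rm data},$$
with $\alpha=0$ in the variance exploding (VE) case and $\alpha>0$ in the variance preserving case. A noise schedule only changes the clock: our time is twice the integrated schedule of Strasman et al. Let $p_t$ be the law of $X_t$, identified with its density when there is one. Set
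$$\theta_h=e^{-\alpha h/2},\qquad v_h=\int_0^he^{-\alpha u}du,\qquad k_h(z,x)=\mathcal N(x;\theta_hz,v_hI_d).$$
Then $\theta_h^2+\alpha v_h=1$ and $1/h\le1/v_h\le1/h+\alpha$. For $0\le s<t$ and $h=t-s$, the backward kernel is the law of $X_s$ given $X_t=x$:
$$Q_{s|t}(x,dz)=\frac{k_h(z,x)}{p_t(x)}\,p_s(dz). \tag{2}$$
All times are forward times, so $p_tQ_{s|t}=p_s$. By Scheffé's lemma, the overlap of $Q_{s|t}$ is continuous.

**Repulsive transport.** A *potential* is a bounded function $a$ such that $a(x)+a(y)\le2\,\mathrm{ov}(x,y)$ for all $x,y$. For a finite measure $\mu$, let
$$\omega(Q,\mu)=\min_\Gamma\int\mathrm{ov}\,d\Gamma=\sup\{\mu(a):a\text{ is a potential}\}, \tag{3}$$
where $\Gamma$ ranges over measures with both marginals equal to $\mu$. Attainment of the minimum and the equality are Kantorovich duality for a bounded continuous cost (Villani, 2009, Theorem 5.10); a dual pair $(f,f')$ gives the potential $f+f'$. The cost is largest on the diagonal, so an optimal $\Gamma$ pushes the two points apart.

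**Majority distance.** For nonempty sets $A,B$, let $\ell(A,B)=\sup_{x\in A,y\in B}|x-y|$. For a probability measure $\nu$, define
$$D(\nu)=\inf\{\ell(A,B):\nu(A)+\nu(B)>1\}. \tag{4}$$
This is finite. It is positive when $\nu$ has a density, because one of the two sets has mass above $1/2$ and lies in a ball of radius $\ell(A,B)$. It cannot decrease under convolution, because a pair that is admissible for a mixture of translates of $\nu$ is admissible for one of them.

Given $\varepsilon>0$ and $\delta\in(0,1]$, we call $(Q,\nu)$ *$(\varepsilon,\delta)$-spread* if
$$\nu(A)+\nu(B)\le1-\delta\quad\text{for all nonempty }A,B\text{ with }\mathrm{ov}>\varepsilon\text{ on }A\times B.$$

## 3 Optimal forgetting of one backward step

**The Harris gap.** Let $\mathsf g(Q)$ be the supremum of all $g\in[0,1]$ for which some $W:\mathbb R^d\to[1,\infty)$ satisfies
$$\|Q_x-Q_y\|_W\le(1-g)\,\big(W(x)+W(y)\big)\qquad\text{for all }x,y. \tag{5}$$
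Condition (5) is equivalent to $\|(\mu-\nu)Q\|_W\le(1-g)\|\mu-\nu\|_W$ for all probability measures $\mu,\nu$. To see this, integrate (5) against a coupling of the positive and negative parts of $\mu-\nu$. Every contraction factor of Hairer–Mattingly type therefore satisfies $\bar\alpha\ge1-\mathsf g(Q)$, whichever Lyapunov function, small set and minorizing measure are used.

**Assumption on the marginals.** Throughout this section $Q=Q_{s|t}$, and $p_s$ has a positive continuous density. This is automatic when $s>0$. The following stronger condition is needed only in Theorem 3.5.

**Assumption 3.1.** The density $p_s$ is positive and $C^1$, and $\langle\nabla\log p_s(x),x\rangle\le-\gamma|x|^2+\kappa$ for some $\gamma>\alpha/2$ and $\kappa\ge0$.

For $s=0$ this is the dissipativity condition of Strasman et al. Under their hypotheses it holds for every $s$, by their Proposition D.1 and Remark D.2. We need no bound on the Jacobian of the score.

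**Reversibility of a backward step.** The function $e^{\alpha|x|^2/2}k_h(z,x)$ is symmetric in $(x,z)$. By (2), $Q_{s|t}$ is therefore reversible with respect to
$$\tilde m_{s,t}(dx)=p_s(x)\,p_t(x)\,e^{\alpha|x|^2/2}\,dx.$$
Since (5) uses the same weight on both sides, this measure governs it, rather than $p_s$ or $p_t$. When $\tilde m_{s,t}$ is finite, let $m=m_{s,t}$ be its normalization and $\mathcal E(f)=m\big(f(f-Qf)\big)$. The spectral gap $\lambda$ is the largest constant such that $\mathcal E(f)\ge\lambda\,\mathrm{Var}_m(f)$ on $L^2(m)$.

**Lyapunov functions from potentials.** Every potential with positive mean yields a contracted weight.

**Proposition 3.2.** *Suppose that $\tilde m_{s,t}$ is finite. Let $a$ be a potential, and let $0<g<\min\{\lambda,m(a)\}$ satisfy*
$$(m(a)-g)^2(\lambda-g)>g\,\mathrm{Var}_m(a). \tag{6}$$
*Let $(Y_j)$ be the Markov chain with kernel $Q$, and define*
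$$U(x)=\sup_\tau\ \mathbb E_x\sum_{j<\tau}\frac{g-a(Y_j)}{(1-g)^{j+1}}, \tag{7}$$
*where $\tau\ge0$ ranges over bounded stopping times. Then $U$ is finite everywhere, and $W=1+U$ satisfies (5).*

The proof is in Appendix C.1. The rewards in (7) grow exponentially in time, so the main point is that $U$ is finite. The construction also settles when a Lyapunov function exists at all.

**Proposition 3.3.** *We have $\mathsf g(Q_{s|t})>0$ if and only if $\tilde m_{s,t}$ is finite and $\lambda>0$. In that case $\mathsf g(Q_{s|t})\le\lambda$.*

See Appendix C.2 for the proof. As an example, take $\pi_{\rm data}=\mathcal N(0,\gamma^{-1}I_d)$ with $\gamma<\alpha/2$. For small $t$, the precisions of $p_s$ and $p_t$ add up to less than $\alpha$, so $\tilde m_{s,t}$ is infinite and no weight is contracted. The threshold $\alpha/2$ is thus not an artifact of the quadratic Lyapunov function.

**The Harris gap is a transport cost.** When typical overlaps are small compared with the spectral gap, the weights (7) are nearly optimal.

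**Proposition 3.4.** *Suppose that $\tilde m_{s,t}$ is finite and that $(Q,m)$ is $(\varepsilon,\delta)$-spread. Put $L=3\varepsilon/\delta$. Then $\mathsf g(Q)\le14\,\varepsilon/\delta^2$. If moreover $L\le\lambda\delta^2/16$, then*
$$|\mathsf g(Q)-\omega(Q,m)|\le6\,L^{3/2}\lambda^{-1/2}. \tag{8}$$

This is proved in Appendix C.3. The power $3/2$ makes the error in (8) negligible for small steps.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, and let $m_s$ be the probability density proportional to $p_s(x)^2e^{\alpha|x|^2/2}$. As $h\to0$,*
$$\frac{\mathsf g(Q_{s|s+h})}{\omega(Q_{s|s+h},m_{s,s+h})}\longrightarrow1
\qquad\text{and}\qquad
-8h\log\mathsf g(Q_{s|s+h})\longrightarrow D(m_s)^2\in(0,\infty).$$
*Weights of the form $1+U$, with $U$ as in (7), attain the Harris gap up to a factor $1-o(1)$. In contrast, the spectral gap satisfies $\lambda\ge ch$ for small $h$.*

*Proof.* By Lemma E.1, $m_{s,s+h}\to m_s$ in total variation and $\lambda\ge ch$. Choose $0<R_-<D(m_s)<R_+$ with $3R_-^2>2R_+^2$, and apply Lemma D.2 to the family $\{m_s\}$. For small $h$, the pair $(Q_{s|s+h},m_{s,s+h})$ is $(Ce^{-R_-^2/8h},\delta)$-spread with $\delta$ independent of $h$. Using also Lemma B.1, its cost $\omega$ satisfies
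$$c\,h^{d/2}e^{-R_+^2/8h}\le\omega\le Ce^{-R_-^2/8h}.$$
Then (8) gives $|\mathsf g-\omega|\le Ch^{-1/2}e^{-3R_-^2/16h}=o(\omega)$. Letting $R_\pm\to D(m_s)$ gives the second limit. The lower bound on $\mathsf g$ in (8) is obtained with the weights (7), which proves the claim about them. ∎

On a uniform grid with $N$ steps, any common contraction factor therefore satisfies $\bar\alpha^N\ge1-Ne^{-cN}$ for large $N$. There is also a bound for every step size and every data distribution.

**Corollary 3.6.** *Let $\pi_{\rm data}$ be arbitrary, let $0<s<t$, and set $\varsigma^{-2}=1/v_s+1/v_t-\alpha$. Then*
$$\mathsf g(Q_{s|t})\le350\exp\Big(-\frac{d\,\varsigma^2}{32}\Big(\frac1{v_{t-s}}-\frac1{v_t}\Big)\Big).$$
*In the VE case the bound reads $350\exp\big(-d s^2/(32(t^2-s^2))\big)$.*

*Proof.* If $\tilde m_{s,t}$ is infinite, then $\mathsf g=0$ by Proposition 3.3. Otherwise, writing $p_s$ and $p_t$ as Gaussian mixtures shows that $m$ is a mixture of translates of $\mathcal N(0,\varsigma^2I_d)$. Apply Lemma D.1 and Proposition 3.4 with $\delta=1/5$. ∎

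The lower bound on $1-\bar\alpha$ in Appendix F.1 of Strasman et al. contains a factor of the form $\exp(-C\,ds/h)$. For $h\le s$, Corollary 3.6 shows that a factor of this form is unavoidable.

## 4 Optimal forgetting along the sampling trajectory

Fix a grid $T=t_0>t_1>\dots>t_N=s\ge0$. For $0\le k<N$, put
$$h_k=t_k-t_{k+1},\qquad Q_k=Q_{t_{k+1}|t_k},\qquad r_k=v_{t_k}/v_{h_k}-1.$$
In the VE case $r_k=t_{k+1}/h_k$, the ratio of the noise that remains to the noise that is removed.

**Time-dependent weights.** A *certificate* is a sequence of functions $W_0,\dots,W_N:\mathbb R^d\to[0,\infty)$ such that $W_N\ge1$ and
$$\|Q_k(x,\cdot)-Q_k(y,\cdot)\|_{W_{k+1}}\le W_k(x)+W_k(y)\qquad\text{for all }x,y,k. \tag{9}$$
It guarantees that a perturbation $\mu-\nu$ made at step $k$ changes the output by at most $\int W_k\,d|\mu-\nu|$ in $L^1$. Thus $W_k(x)$ is the discount granted to an error located at $x$.

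Any sequence of contractions between weighted total variation distances gives a certificate, once the factors are absorbed into the weights. The one used by Strasman et al. is $W_k=\bar\alpha^{N-k}(1+b|x|^2)$. The choice $W_k\equiv1$ is always valid and expresses no forgetting. We define the *optimal gain* as
$$\mathsf G=\sup\{1-p_T(W_0):(W_k)\text{ is a certificate}\}\in[0,1].$$

**Theorem 4.1.**

*(i) For every $\pi_{\rm data}$, every grid and every certificate,*
$$\int(1-W_0)_+\,dp_T\le\sum_k(1+r_k)^{-d/2}
\qquad\text{and}\qquad
\mathsf G\le15\sum_ke^{-d\,r_k/32}.$$

*(ii) If $\pi_{\rm data}$ has a finite second moment, then*
$$\mathsf G\ge\frac12\max_k\exp\Big(-\frac{2\,\theta_{h_k}^2\operatorname{tr}\operatorname{Cov}(X_{t_{k+1}})}{v_{h_k}}\Big).$$

*(iii) If $p_s$ has a positive continuous density and the grid is uniform with step $h\to0$, then*
$$\frac{\mathsf G}{\sum_k\omega(Q_k,p_{t_k})}\longrightarrow1
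\qquad\text{and}\qquad
-8h\log\mathsf G\longrightarrow\inf_{s\le t\le T}D(p_t)^2.$$
*In the VE case the last limit equals $D(p_s)^2$.*

*Proof.* Write $\omega_k=\omega(Q_k,p_{t_k})$. Suppose that each $(Q_k,p_{t_k})$ is $(\varepsilon_k,\delta)$-spread, and put $L_k=3\varepsilon_k/\delta$ and $\Lambda=\sum_kL_k$. We first show that if $\Lambda\le1$, then
$$(1-\Lambda)\sum_k\omega_k\le\mathsf G\le\min\Big\{\sum_k\varepsilon_k,\ e^\Lambda\sum_k\omega_k\Big\}. \tag{10}$$

*Step 1: Upper bound in (10).* Set $\mu_0=p_T$. Given $\mu_k$, let $\Gamma_k$ attain $\omega(Q_k,\mu_k)$, and define
$$\mu_{k+1}=\frac12\int|Q_k(x,\cdot)-Q_k(y,\cdot)|\,\Gamma_k(dx,dy).$$
By (1), $\mu_{k+1}\le\mu_kQ_k$, so $\mu_k\le p_{t_k}$ for all $k$. Again by (1), the missing mass $u_k=1-\mu_k(\mathbb R^d)$ satisfies $u_{k+1}=u_k+\omega(Q_k,\mu_k)$. Lemma B.1 gives, by induction, $u_k\le\sum_{j<k}\varepsilon_j\le\delta/3$ and
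$$u_{k+1}-u_k\le\min\{\varepsilon_k,\ \omega_k+L_ku_k\}.$$
Hence $u_N$ is at most the right-hand side of (10). For any certificate, integrating (9) against $\Gamma_k$ gives $\mu_{k+1}(W_{k+1})\le\mu_k(W_k)$. It follows that $p_T(W_0)\ge\mu_N(W_N)\ge1-u_N$.

*Step 2: Lower bound in (10).* Let $a_k$ be a potential for $Q_k$ with $|a_k|\le L_k$. Define $W_N=1$ and $W_k=Q_kW_{k+1}-(1-\Lambda)a_k$. All these functions are at least $1-\Lambda$. By (1), the left-hand side of (9) is at most
$$Q_kW_{k+1}(x)+Q_kW_{k+1}(y)-2(1-\Lambda)\,\mathrm{ov}(x,y)\le W_k(x)+W_k(y).$$
The gain of this certificate is $(1-\Lambda)\sum_kp_{t_k}(a_k)$. By Lemma B.1, $p_{t_k}(a_k)$ can be taken arbitrarily close to $\omega_k$.

*Step 3: Proof of (iii).* The map $(t,x)\mapsto p_t(x)$ is positive and continuous on $[s,T]\times\mathbb R^d$. The family $(p_t)$ is therefore continuous in total variation, tight, and uniformly bounded below on compact sets. Since convolution does not decrease $D$, we have $D(p_t)\ge\theta_{t-s}D(p_s)$. So $D_*=\inf_tD(p_t)$ is positive, and it equals $D(p_s)$ in the VE case.

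Let $0<R_-<D_*<R_+$. By Lemma D.2(i), we may take $\varepsilon_k=Ce^{-R_-^2/8h}$ with a fixed $\delta$, and then $\Lambda\to0$. By Lemma D.2(ii), for small $h$ some $\omega_k$ is at least $ch^{d/2}e^{-R_+^2/8h}$. Both limits now follow from (10).

*Step 4: Proof of (i).* Lemma D.1 with $\varsigma^2=v_{t_k}$ allows $\varepsilon_k=e^{-dr_k/32}$ and $\delta=1/5$, so that $\Lambda=15\sum_k\varepsilon_k$. The bound $\mathsf G\le\Lambda$ follows from (10) if $\Lambda\le1$, and is trivial otherwise.

For the other bound, put $w_k=W_k\wedge1$ and $a=Q_kw_{k+1}-W_k\le1$. Then
$$1-w_k\le Q_k(1-w_{k+1})+a_+. \tag{11}$$
By (1), (9) and Lemma D.1,
$$a(x)+a(y)\le2\,\mathrm{ov}(x,y)\le2\exp\big(-r_k|x-y|^2/8v_{t_k}\big).$$
For $0<\tau<1$, the set $A=\{a>\tau\}$ thus satisfies $(A-A)/2\subset S_\tau$, where $S_\tau=\{z:e^{-r_k|z|^2/2v_{t_k}}>\tau\}$. The measure $\eta=\mathcal N(0,v_{t_k}I_d)$ is symmetric and log-concave, so for every $z$,
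$$\eta(A-z)=\sqrt{\eta(A-z)\,\eta(z-A)}\le\eta(S_\tau).$$
As $p_{t_k}$ is a mixture of translates of $\eta$, we get $p_{t_k}(a>\tau)\le\eta(S_\tau)$. Integrating in $\tau$ gives $p_{t_k}(a_+)\le\mathbb E\,e^{-r_k\chi_d^2/2}=(1+r_k)^{-d/2}$. Integrate (11) against $p_{t_k}$ and sum over $k$, using $w_N=1$.

*Step 5: Proof of (ii).* Fix $k$, and write $Z=X_{t_{k+1}}$, $X=X_{t_k}$ and $h=h_k$. Let $l_x(z)=k_h(z,x)/p_{t_k}(x)$ and $H(x)=-\mathbb E\log l_x(Z)$. Then $0\le H(x)\le\mathbb E|x-\theta_hZ|^2/2v_h$. Put $J=\mathbb E H(X)$. The Cauchy–Schwarz inequality, Jensen's inequality and convexity of the exponential give, in turn,
$$2\,\mathrm{ov}(x,y)\ge\Big(\mathbb E\sqrt{l_x(Z)l_y(Z)}\Big)^2\ge e^{-H(x)-H(y)}\ge a(x)+a(y),
\qquad a=e^{-2J}\big(\tfrac12+J-H\big)\le\tfrac12.$$
Take $W_j=1$ for $j>k$, $W_k=1-a$, and $W_j=Q_{t_k|t_j}W_k$ for $j<k$. These functions are finite because $H$ grows at most quadratically. They form a certificate with gain $e^{-2J}/2$.

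Finally, let $Z'$ be a copy of $Z$ independent of $(Z,X)$. Mutual information is nonnegative, so
$$J\le J+\mathbb E\log l_X(Z)=\frac{\mathbb E|X-\theta_hZ'|^2-\mathbb E|X-\theta_hZ|^2}{2v_h}=\frac{\theta_h^2\operatorname{tr}\operatorname{Cov}(Z)}{v_h}.\qquad∎$$

The tail of a certificate is again a certificate, so (i) also applies to errors made at intermediate steps. For instance, consider a VE sampler in dimension $3072$ with $100$ steps, each of which keeps at least half of the noise variance. Then $\int(1-W_k)_+\,dp_{t_k}\le100\cdot2^{-1536}$ for every $k$, every certificate and every data distribution.

Parts (i) and (ii) also show how many steps must be merged before a weighted distance can detect forgetting. For a single VE block from $T$ to $s$,
$$\frac12\exp\Big(-\frac{2\,(ds+\operatorname{tr}\operatorname{Cov}(X_0))}{T-s}\Big)\le\mathsf G\le15\exp\Big(-\frac{ds}{32\,(T-s)}\Big).$$
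When $\operatorname{tr}\operatorname{Cov}(X_0)\le ds$, the gain is of constant order exactly when $(T-s)/s$ is at least of order $d$.

## 5 Closed-form illustrations

We work in the VE case throughout this section.

**Isotropic Gaussian marginals.** Let $p_s=\mathcal N(0,\sigma^2I_d)$ and $\rho=\sigma^2/(\sigma^2+h)$. Then $Q_x=\mathcal N(\rho x,\rho hI_d)$, and $m$ is the centered Gaussian law with covariance $\rho h(1-\rho^2)^{-1}I_d$. The overlap is $2\Phi(-\sqrt{\rho/h}\,|x-y|/2)$, a convex decreasing function of $|x-y|\le|x|+|y|$. The expectation of a convex function of a sum is minimized by the countermonotone coupling. It is therefore optimal to give $x$ and $y$ opposite directions and oppositely ordered norms. If $F$ is the distribution function of $\chi_d$, Theorem 3.5 yields
$$\mathsf g(Q_{s|s+h})\sim2\int_0^1\Phi\Big(-\frac{\rho\,\big(F^{-1}(u)+F^{-1}(1-u)\big)}{2\sqrt{1-\rho^2}}\Big)\,du.$$

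**The price of the quadratic weight.** For a centered nondegenerate Gaussian law $\nu$, the quantity $D(\nu)$ is twice the median of $|x|$. Taking $A=B$ to be a centered ball gives one inequality. For the other, replace $A$ and $B$ by their closed convex hulls, which leaves $\ell(A,B)$ unchanged. If $\nu(A)+\nu(B)>1$, the inequality of Ehrhard (1983) for convex sets gives
$$\Phi^{-1}\big(\nu(\tfrac{A-B}2)\big)\ge\tfrac12\Phi^{-1}(\nu(A))+\tfrac12\Phi^{-1}(\nu(-B))>0.$$
So the centered ball of radius $\ell(A,B)/2$ has mass above $1/2$.

For $p_s=\mathcal N(0,\Sigma)$ we have $m_s=\mathcal N(0,\Sigma/2)$, and hence
$$\mathsf g(Q_{s|s+h})=\exp\Big(-\frac{\operatorname{med}|X_s|^2+o(1)}{4h}\Big). \tag{12}$$

Now let $W=1+b|x|^2$. Here $Q_x=\mathcal N(Mx,hM)$ with $M=\Sigma(\Sigma+hI_d)^{-1}$. Let $\rho$ be the top eigenvalue of $M$, and let $x$ be a corresponding eigenvector with $|x|^2=h\operatorname{tr}M/(1-\rho^2)$. Then $QW(\pm x)=W(x)$ and $QW(0)\le W(x)$. Bounding the minimum of two densities by their geometric mean gives $Q_x\wedge Q_{-x}\le e^{-\rho|x|^2/2h}Q_0$. By (1), condition (5) at $(x,-x)$ forces, for every $b$,
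$$g\le e^{-\rho|x|^2/2h}=\exp\Big(-\frac{d\,\|\Sigma\|_{\rm op}+o(1)}{4h}\Big). \tag{13}$$

The optimal weight thus replaces $d\|\Sigma\|_{\rm op}$ by $\operatorname{med}|X_s|^2\le2\operatorname{tr}\Sigma$. The heteroscedastic example of Strasman et al. has five variances equal to $1$ and forty-five equal to $10^{-3}$. There the numerator drops from $50$ in (13) to about $4.4$ in (12).

**A majority rule for mixtures.** Let $p_s=\sum_{i=1}^nw_i\,\mathcal N(Rc_i,I_d)$ with distinct $c_i$. As $R\to\infty$, the law $m_s$ is within $o(1)$ in total variation of $\sum_i\bar w_i\,\mathcal N(Rc_i,I_d/2)$, where $\bar w_i=w_i^2/\sum_jw_j^2$.

If some $\bar w_i$ exceeds $1/2$, a ball of bounded radius carries more than half of $m_s$. The exponent $D(m_s)^2$ then stays bounded, however far apart the modes are. If all $\bar w_i$ are below $1/2$, any set of mass above $1/2$ meets bounded neighborhoods of two modes, and $D(m_s)$ grows linearly in $R$.

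## 6 Discussion

A weighted total variation distance benefits only from mass that two transitions share within one step. A Lyapunov function can move this benefit from one pair of states to another. It cannot make the benefit appreciably larger than its average under the least favorable coupling, and (7) shows that this average is asymptotically attained.

This answers both questions left open by Strasman et al. Changing the Lyapunov function can improve the exponent by an arbitrarily large factor. Letting the metric vary in time replaces the geometry of $p_s^2e^{\alpha|x|^2/2}$ by that of the marginals $p_t$. Neither changes the order $e^{-c/h}$.

**Limitations and perspectives.** Our upper bounds concern step-by-step contraction in weighted total variation. They do not say that the backward process fails to forget, and they do not apply to Wasserstein distances or entropies. We treat the exact backward kernels, which are the ones contracted in the error analysis of Strasman et al. The limits in Theorems 3.5 and 4.1(iii) are taken with the dimension and the data fixed, and the constants in the non-asymptotic bounds are not optimized. We do not identify $\mathsf g$ when the overlaps are comparable to the spectral gap.

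# Appendix

**Table of contents.**

- A: Comparison with the literature
- B: A uniform bound on potentials
- C: Proofs of Propositions 3.2–3.4
- D: Overlap estimates for the backward kernels
- E: Spectral gap of a small step

## A Comparison with the literature

Apart from Strasman et al. (2026), the closest work is Qin and Hobert (2021). They bound from below the convergence rates that can be deduced from one-step drift and minorization parameters. They show that coupling arguments need a small set of stationary mass above $1/2$ (see also Jerison, 2016), and they apply a Gaussian isodiametric bound to autoregressive chains. Our majority condition and Step 4 above are in the same spirit. Their results do not bound the coefficient in (5), which may exploit overlaps that vary from pair to pair and that lie where the weight is large. We bound this coefficient directly and match the bound by a construction, with ratio tending to one.

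The two-point form (5) is classical; see Hairer and Mattingly (2011) and Del Moral and Gerber (2025), who give sufficient conditions for contraction. Eberle et al. (2019) and Eberle and Majka (2019) obtain rates suited to diffusions and small steps by passing to Kantorovich distances. Theorem 3.5 shows that some such change of distance is necessary here. Contraction of divergences along the forward or backward heat flow is studied by Chen et al. (2022), Klartag and Ordentlich (2024) and Chen et al. (2026).

We borrow several tools:

- Bounds on potentials for repulsive costs under a non-concentration hypothesis appear in Buttazzo et al. (2018).
- The antipodal coupling of Section 5 is familiar from the Coulomb cost (Cotar et al., 2013).
- The inequality $\mathsf g\le\lambda$ follows the argument of Roberts and Rosenthal (1997).
- Appendix E uses the Lyapunov method of Bakry et al. (2008), with a variant of the quadratic drift bound of Strasman et al.
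- The first two inequalities on the overlap in Step 5 are standard in testing theory (Tsybakov, 2009, Chapter 2).

## B A uniform bound on potentials

**Lemma B.1.** *Let $(Q,\nu)$ be $(\varepsilon,\delta)$-spread, and put $L=3\varepsilon/\delta$. Let $\mu\le\nu$ be a measure carried by a set $E$, of mass $1-u$ with $u\le\delta/2$. Let $a$ be bounded, with $a(x)+a(y)\le2\,\mathrm{ov}(x,y)$ on $E\times E$ and $\mu(a)\ge0$. Then*
$$a\le L\ \text{ on }E\qquad\text{and}\qquad\mu(a)\le\min\{\varepsilon,\ \omega(Q,\nu)+Lu\}.$$
*In particular $\omega(Q,\nu)\le\varepsilon$, and the supremum defining $\omega(Q,\nu)$ may be restricted to potentials with $|a|\le L$.*

*Proof.* Let $S=(\sup_Ea-\varepsilon)_+$. For $0<\tau<S$, the sets
$$A_\tau=E\cap\{a>\varepsilon+\tau\},\qquad B_\tau=E\cap\{a>\varepsilon-\tau\}$$
are nonempty, and $\mathrm{ov}>\varepsilon$ on $A_\tau\times B_\tau$. Hence $\mu(A_\tau)+\mu(B_\tau)\le1-\delta$. The layer-cake formula gives
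$$\mu(a-\varepsilon)\le\int_0^S\big[\mu(A_\tau)-\mu(E\setminus B_\tau)\big]\,d\tau\le-S(\delta-u)\le-S\delta/2.$$
Thus $0\le\mu(a)\le\varepsilon-S\delta/2$. This gives $\mu(a)\le\varepsilon$ and $\sup_Ea\le\varepsilon+2\varepsilon/\delta\le L$.

Define $\tilde a=\max(a,-L)$ on $E$ and $\tilde a=-L$ elsewhere. This is a potential, because $\tilde a(x)+\tilde a(y)\le0$ whenever one of the two values is $-L$. Therefore $\omega(Q,\nu)\ge\nu(\tilde a)\ge\mu(a)-Lu$. For the last assertion, take $\mu=\nu$ and $E=\mathbb R^d$. ∎

## C Proofs of Propositions 3.2–3.4

In this appendix $\bar\alpha=1-g$.

### C.1 Construction of the weight (Proposition 3.2)

Define the monotone operator $\mathcal Tf=\bar\alpha^{-1}(Qf+g-a)_+$, and let $U_0=0$ and $U_{n+1}=\mathcal TU_n$. By dynamic programming, $U_n$ is the supremum in (7) over $\tau\le n$. Each $U_n$ is bounded, $U_n\uparrow U$, and $U=\mathcal TU$ pointwise by monotone convergence.

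*Step 1: A value that the mean of a subsolution cannot take.* Let $f$ be bounded with $0\le f\le\mathcal Tf$, and put $\bar f=m(f)$. Then $\bar\alpha f^2\le f\,(Qf+g-a)$ everywhere. Integrating against $m$,
$$\mathcal E(f)\le g\,\mathrm{Var}_m(f)+g\bar f^2-(m(a)-g)\bar f-\mathrm{Cov}_m(a,f).$$
The spectral gap and the Cauchy–Schwarz inequality give
$$(m(a)-g)\bar f-g\bar f^2\le\sqrt{\mathrm{Var}_m(a)\mathrm{Var}_m(f)}-(\lambda-g)\mathrm{Var}_m(f)\le\frac{\mathrm{Var}_m(a)}{4(\lambda-g)}.$$
At $\bar f=\zeta:=(m(a)-g)/2g$, the left-hand side equals $(m(a)-g)^2/4g$, which contradicts (6). So $m(f)\ne\zeta$.

*Step 2: Integrability.* Every convex combination $f$ of $U_n$ and $U_{n+1}$ satisfies $f\le U_{n+1}=\mathcal TU_n\le\mathcal Tf$. By Step 1, no interval $[m(U_n),m(U_{n+1})]$ contains $\zeta$. Since $m(U_0)=0<\zeta$, we get $m(U_n)<\zeta$ for all $n$. Hence $m(U)\le\zeta$.

*Step 3: Finiteness everywhere.* Since $U=\mathcal TU$, the value $U(x)$ is finite exactly when $QU(x)$ is. By (2), $QU(x)$ is a positive finite function of $x$ times the Laplace transform of a positive measure. The set where it is finite is therefore convex. This set has full $m$-measure, so it is dense, and a dense convex subset of $\mathbb R^d$ is all of $\mathbb R^d$.

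*Step 4: Contraction.* For $W=1+U$ we have $QW-\bar\alpha W=g+QU-\bar\alpha U\le a$. By (1) and $W\ge1$,
$$\|Q_x-Q_y\|_W\le\bar\alpha\big(W(x)+W(y)\big)+a(x)+a(y)-2\,\mathrm{ov}(x,y)\le\bar\alpha\big(W(x)+W(y)\big).\qquad∎$$

### C.2 Existence of a contracted weight (Proposition 3.3)

*Sufficiency.* Suppose that $\tilde m=\tilde m_{s,t}$ is finite and $\lambda>0$. Take a closed ball $K$ with $m(K)>1/2$, and let $\varepsilon'=\min_{K\times K}\mathrm{ov}>0$. Then $a=\varepsilon'(2\cdot\mathbf 1_K-1)$ is a potential with positive mean. Proposition 3.2 applies for all small $g>0$.

*Necessity.* Suppose that (5) holds with $g>0$. We first check that $QW$ is finite. By (2), the density of $Q_{x\pm e_1}$ with respect to $Q_x$ is $e^{\pm\xi z_1}/Q_x(e^{\pm\xi z_1})$, where $\xi=\theta_h/v_h$. The product of these two densities is a constant $\rho^2$, and $\rho<1$ by the strict Cauchy–Schwarz inequality. At every $z$, one of the two is at most $\rho$. Hence
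$$(1-\rho)Q_x\le|Q_x-Q_{x+e_1}|+|Q_x-Q_{x-e_1}|,$$
and (5) gives $QW(x)<\infty$.

Iterating the contraction,
$$\|\delta_xQ^n-\delta_xQ^{n+1}\|_W\le\bar\alpha^n\big(W(x)+QW(x)\big),\qquad
\|\delta_xQ^n-\delta_yQ^n\|_W\le\bar\alpha^n\big(W(x)+W(y)\big).$$
So $\delta_xQ^n$ converges in total variation to a probability measure $\nu$ that does not depend on $x$. Choose a compact set $K$ with $\nu(K)>0$. By invariance, $\tilde m(K)=\int Q^n(x,K)\,\tilde m(dx)$ for all $n$. Fatou's lemma gives $\tilde m(K)\ge\nu(K)\,\tilde m(\mathbb R^d)$, so $\tilde m$ is finite.

Finally, let $f$ be bounded, with $m(f)=0$, and supported in a sublevel set of $W$. Such functions are dense among the centered functions of $L^2(m)$. Normalize $m(f^2)=1$. The spectral theorem and Jensen's inequality give
$$\|Qf\|_{L^2(m)}^{2n}\le m(f\,Q^{2n}f)\le\|f\|_\infty\,\bar\alpha^{2n}\,m(|f|W).$$
Letting $n\to\infty$ yields $\|Qf\|_{L^2(m)}\le\bar\alpha$. Hence $\lambda\ge g$. ∎

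### C.3 Comparison with the transport cost (Proposition 3.4)

Write $\omega=\omega(Q,m)$. By Lemma B.1, $\omega\le\varepsilon\le L$.

*Step 1: A contracted weight yields a potential.* Let $W$ satisfy (5) with $g>0$, so that $g\le\lambda$ by Proposition 3.3. Fix $0<u\le\delta/2$. Since $m$ has no atoms, there are $M\ge1$ and a set $E$ such that $m(E)=1-u$, $W\le M$ on $E$, and $W\ge M$ outside $E$. Put
$$w=\min(W/M,1),\qquad a=Qw-\bar\alpha w.$$
For $x,y\in E$, (1) and (5) give
$$Qw(x)+Qw(y)-2\,\mathrm{ov}(x,y)\le\|Q_x-Q_y\|_w\le\bar\alpha\big(w(x)+w(y)\big).$$
So $a(x)+a(y)\le2\,\mathrm{ov}(x,y)$ on $E\times E$. By invariance, $\int_E(Qw-w)\,dm=\int_{E^c}(1-Qw)\,dm\ge0$. Hence $\int_Ea\,dm\ge g\int_Ew\,dm\ge0$. Lemma B.1, applied to the restriction of $m$ to $E$, gives $a\le L$ on $E$ and
$$g\int_Ew\,dm\le\min\{\varepsilon,\ \omega+Lu\}. \tag{14}$$

*Step 2: The truncated weight is nearly constant.* The function $f=1-w$ is nonnegative and vanishes outside $E$, so $\mathrm{Var}_m(f)\ge u\,m(f)^2$. Therefore
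$$\lambda u\,m(f)^2\le\mathcal E(f)=m\big(f(Qw-w)\big)\le m(fa)\le L\,m(f).$$
Thus $m(f)\le L/\lambda u$. Since $\int_Ew\,dm=1-u-m(f)$, inequality (14) gives
$$g\Big(1-u-\frac L{\lambda u}\Big)\le\min\{\varepsilon,\ \omega+Lu\}. \tag{15}$$

*Step 3: Upper bounds.* Take $u=\delta/2$ in (15) and use $g\le\lambda$. This gives $g/2\le\varepsilon+2L/\delta\le7\varepsilon/\delta^2$, which is the first claim.

If $L\le\lambda\delta^2/16$, take instead $u=\sqrt{L/\lambda}\le\delta/4$. Then
$$g\le\frac{\omega+Lu}{1-2u}\le(\omega+Lu)(1+4u)\le\omega+6Lu.$$

*Step 4: Lower bound.* Keep $u=\sqrt{L/\lambda}$. We show that $\mathsf g(Q)\ge\omega-2Lu$, and may assume $\omega>2Lu$. Let $a$ be a potential with $|a|\le L$ and $g:=m(a)-2Lu>0$. Then $g\le L\le\lambda/16$, and
$$(m(a)-g)^2(\lambda-g)=4L^3(1-g/\lambda)>L^3\ge g\,\mathrm{Var}_m(a).$$
Proposition 3.2 gives $\mathsf g(Q)\ge m(a)-2Lu$. By Lemma B.1, $m(a)$ can be taken arbitrarily close to $\omega$. ∎

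## D Overlap estimates for the backward kernels

**Lemma D.1.** *For every $\pi_{\rm data}$ and all $0\le s<t$, with $h=t-s$, the overlap of $Q_{s|t}$ satisfies*
$$\mathrm{ov}(x,y)\le\exp\Big(-\frac{|x-y|^2}8\Big(\frac1{v_h}-\frac1{v_t}\Big)\Big).$$
*If $\nu$ is a mixture of translates of $\mathcal N(0,\varsigma^2I_d)$, then $(Q_{s|t},\nu)$ is $(\varepsilon,1/5)$-spread with $\varepsilon=\exp\big(-d\varsigma^2(1/v_h-1/v_t)/32\big)$.*

*Proof.* The parallelogram law gives
$$\sqrt{k_h(z,x)k_h(z,y)}=e^{-|x-y|^2/8v_h}\,k_h\big(z,\tfrac{x+y}2\big).$$
Bounding a minimum by a geometric mean, we obtain
$$\mathrm{ov}(x,y)\le\mathsf b(x,y):=e^{-|x-y|^2/8v_h}\,\frac{p_t(\frac{x+y}2)}{\sqrt{p_t(x)p_t(y)}}. \tag{16}$$
Now integrate the same identity for $k_t$ against $\pi_{\rm data}$ and use the Cauchy–Schwarz inequality. This gives $e^{-|x-y|^2/8v_t}p_t(\frac{x+y}2)\le\sqrt{p_t(x)p_t(y)}$, and the first claim follows.

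If $A,B$ are nonempty and $\mathrm{ov}>\varepsilon$ on $A\times B$, then each of them lies in a ball of radius $\varsigma\sqrt d/2$. A ball has the largest Gaussian mass when it is centered, so each set has $\nu$-mass at most $\mathbb P(\chi_d^2\le d/4)$. This probability is at most $(2\pi)^{-1/2}$ for $d=1$ and equals $1-e^{-1/4}$ for $d=2$. For $d\ge3$, Chernoff's bound gives $(e^{3/4}/4)^{d/2}$. All these numbers are below $2/5$. ∎

**Lemma D.2.** *Suppose that $p_s$ has a positive continuous density, and fix $T>s$. Let $\mathcal F$ be a tight family of probability densities, uniformly bounded below on compact sets, and put $D_*=\inf_{\mathcal F}D$. The following hold uniformly over the kernels $Q=Q_{t-h|t}$ with $s\le t-h<t\le T$ and $h\le1$.*

*(i) If $0<R<D_*$, there are $C,\delta>0$ such that $(Q,\nu)$ is $(Ce^{-R^2/8h},\delta)$-spread whenever $\nu$ is within total variation distance $\delta$ of an element of $\mathcal F$.*

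*(ii) If $R>D_*$, there are $\nu_*\in\mathcal F$ and $c>0$ such that $\omega(Q,\nu)\ge c\,h^{d/2}e^{-R^2/8h}$ whenever $\|\nu-\nu_*\|_{\rm TV}\le c$.*

*Proof. Step 1: Pointwise estimates.* The densities $p_t$, $s\le t\le T$, are uniformly bounded above and below on compact sets. We claim that for every compact set $K$,
$$\mathrm{ov}(x,y)\ge c\,h^{d/2}e^{-|x-y|^2/8h}\qquad\text{if }x,y\in K, \tag{17}$$
$$\mathrm{ov}(x,y)\le C\,e^{-R^2/8h}\qquad\text{if }y\in K\text{ and }|x-y|\ge R. \tag{18}$$

For (17), consider the points $z$ with $|\theta_hz-\frac{x+y}2|\le h$. They form a set of volume at least $ch^d$, on which the densities of $Q_x$ and $Q_y$ are both at least $ch^{-d/2}e^{-|x-y|^2/8h}$.

For (18), the function $\psi(x)=\log p_t(x)+|x|^2/2v_h$ is convex, being a log-Laplace transform. Moreover,
$$\log\mathsf b(x,y)=\psi\big(\tfrac{x+y}2\big)-\tfrac12\psi(x)-\tfrac12\psi(y).$$
By convexity, this does not increase when $x$ moves away from $y$ along a ray. It is therefore enough to bound $\mathsf b$ when $|x-y|=R$, and there (16) gives the claim.

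*Step 2: A margin in (4).* Let $R<D_*$. We show that there is $\delta_0\in(0,1/2]$ such that, for all $\nu\in\mathcal F$ and all nonempty $A,B$,
$$\ell(A,B)\le R\quad\Longrightarrow\quad\nu(A)+\nu(B)\le1-\delta_0. \tag{19}$$
We may assume that the sum exceeds $1/2$ and, by symmetry, that $\nu(B)>1/4$. The set $B$ has diameter at most $2R$, so by tightness it lies in a fixed compact set.

Fix $\eta>0$ with $R+3\eta<D_*$, and pick $y\in B$ with $y_1>\sup_{x\in B}x_1-\eta$. The ball $B'$ of radius $\eta$ centered at $y+2\eta e_1$ is disjoint from $B$, and its mass is at least a fixed $\delta_0$. Since $\ell(A,B\cup B')\le R+3\eta<D(\nu)$, we have $\nu(A)+\nu(B)+\nu(B')\le1$. This proves (19).

*Step 3: Proof of (i).* Choose a compact set $K$ with $\nu(K^c)\le\delta_0/2$ for all $\nu\in\mathcal F$, and let $C$ be as in (18). Suppose that $A,B$ are nonempty and $\mathrm{ov}>Ce^{-R^2/8h}$ on $A\times B$.

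If $B$ meets $K$, then $\ell(A,B\cap K)\le R$ by (18), and (19) gives $\nu(A)+\nu(B)\le1-\delta_0/2$ for $\nu\in\mathcal F$. The same holds if $A$ meets $K$. If neither does, the sum is at most $\delta_0\le1-\delta_0/2$. Moving $\nu$ by $\delta$ in total variation changes the sum by at most $2\delta$, so $\delta=\delta_0/6$ works.

*Step 4: Proof of (ii).* Choose $\nu_*\in\mathcal F$ and sets $A,B$ with $\nu_*(A)+\nu_*(B)>1$ and $\ell(A,B)\le R$. Both sets are bounded, so (17) gives $\varepsilon':=\inf_{A\times B}\mathrm{ov}\ge ch^{d/2}e^{-R^2/8h}$.

For all $x,y$ we have $\varepsilon'(\mathbf 1_A(x)+\mathbf 1_B(y)-1)\le\mathrm{ov}(x,y)$. Adding the same inequality with $x$ and $y$ exchanged shows that $\varepsilon'(\mathbf 1_A+\mathbf 1_B-1)$ is a potential. Hence $\omega(Q,\nu)\ge\varepsilon'(\nu(A)+\nu(B)-1)$, and the last factor is bounded below near $\nu_*$. ∎

## E Spectral gap of a small step

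**Lemma E.1.** *Under Assumption 3.1, $\tilde m_{s,s+h}$ is finite, and $m_{s,s+h}\to m_s$ in total variation as $h\to0$. For small $h$, the spectral gap of $Q_{s|s+h}$ is at least $ch$.*

*Proof. Step 1: The reversible measure.* Integrating Assumption 3.1 along rays gives $p_s(x)\le C(1+|x|)^\kappa e^{-\gamma|x|^2/2}$. Let $\varphi(x)=e^{-\alpha|x|^2/2}$ and $f_0=p_s/\varphi$. Since $\gamma>\alpha/2$, we have $f_0\in L^2(\varphi\,dx)$. The forward semigroup $P_h$ is self-adjoint and strongly continuous on this space, and $p_{s+h}=\varphi\,P_hf_0$. Thus the density $f_0\,(P_hf_0)\,\varphi$ of $\tilde m_{s,s+h}$ is integrable and converges in $L^1$ to $f_0^2\varphi$.

*Step 2: Drift.* Let $V(x)=|x|^2$, and let $q$ be the density of $Q_x$. The flux of the vector field $z\,q(z)$ through a centered sphere is nonnegative. Apply the divergence theorem and Assumption 3.1, and let the radius tend to infinity. This gives
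$$0\le\int\Big(d+\kappa-\gamma|z|^2+\frac{\theta_h\langle x,z\rangle-\theta_h^2|z|^2}{v_h}\Big)\,q(z)\,dz.$$
Using $2\theta_h\langle x,z\rangle\le|x|^2+\theta_h^2|z|^2$ and $\theta_h^2=1-\alpha v_h$, we obtain
$$\big(1+(2\gamma-\alpha)v_h\big)\,QV\le V+2v_h(d+\kappa).$$
With $F=1+V$, there is therefore a fixed ball $K$ such that $1-QF/F\ge ch-Ch\mathbf 1_K$ for $h\le1$.

For bounded $f$, we have $2f(x)f(z)\le f(x)^2F(z)/F(x)+f(z)^2F(x)/F(z)$. By reversibility, $m(fQf)\le m(f^2\,QF/F)$. Hence
$$ch\,m(f^2)\le\mathcal E(f)+Ch\,m(f^2\mathbf 1_K). \tag{20}$$

*Step 3: Local Poincaré inequality.* Recall that $\mathcal E(f)=\frac12\iint(f(x)-f(z))^2\,m(dx)Q(x,dz)$. For small $h$, the measure $m(dx)Q(x,dz)$ has density at least $ch^{-d/2}$ on
$$S=\{(x,z)\in K^2:|x-z|\le\sqrt h\}.$$
Let $n=\lceil\operatorname{diam}(K)/\sqrt h\rceil$ and $x_i=x+i(z-x)/n$. The linear map $(x,z)\mapsto(x_i,x_{i+1})$ sends $K^2$ into $S$ and has determinant $n^{-d}$. Also $(f(x)-f(z))^2\le n\sum_{i<n}(f(x_i)-f(x_{i+1}))^2$. Therefore
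$$\iint_{K^2}(f(x)-f(z))^2\,dx\,dz\le n^{d+2}\iint_S(f(x)-f(z))^2\,dx\,dz\le\frac Ch\,\mathcal E(f).$$
Subtract from $f$ its Lebesgue average over $K$, which changes neither $\mathcal E(f)$ nor $\mathrm{Var}_m(f)$. The density of $m$ is bounded on $K$, uniformly for small $h$, so $h\,m(f^2\mathbf 1_K)\le C\,\mathcal E(f)$. With (20), this gives $ch\,\mathrm{Var}_m(f)\le\mathcal E(f)$ for bounded $f$, and by density for all $f\in L^2(m)$. ∎
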